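\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\vol}{vol}
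\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Worst-case rank bounds for low-rank commuting\\ generalized Sylvester equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the rank needed to approximate, with relative accuracy $\eps$, the
solution of $AX+XB^T+\sum_{i=1}^mN_iXM_i^T=C$, where $\rank(C)\le r$. Suppose
first that all coefficients are symmetric positive definite. Let the $p=m+1$
matrices $A,N_1,\dots,N_m$ have condition numbers $\kappa_1,\dots,\kappa_p$, and
let the ranks of their pairwise commutators add up to $\bar s$. With no
spectral radius condition, we prove a dimension-independent bound whose leading
term, as $\eps\to0$ and then all $\kappa_j\to\infty$, is
\[
 \frac{1}{p!\,(2\pi^2)^p}\binom{2p}{p}\,(r+\bar s)\,
 \log\kappa_1\cdots\log\kappa_p\,\log^p(1/\eps).
\]
The numerical constant cannot be lowered, already for $\bar s=0$. For $m=0$ it
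is the constant of Zolotarev's problem. For general coefficients with stable
$A,B$ and a convergent Neumann series, we replace the superpolynomial rank bound
of Jarlebring, Mele, Palitta and Ringh by one that is polynomial in $1/\eps$,
and by $O(\log^{m+1}(1/\eps))$ when $\bar s$ is bounded. Examples show that both
types of growth occur. When $A,B$ are symmetric positive definite and the
splitting is contractive in the energy norm, we also obtain error bounds for
extended and rational Krylov projection.

\medskip\noindent
\textbf{Mathematics Subject Classification} 15A24 $\cdot$ 65F45 $\cdot$ 65F55
$\cdot$ 41A46
\end{abstract}

\section{Introduction}

Given matrices $A,B,N_i,M_i\in\RR^{n\times n}$, define the operators
\[
 \cL(X):=AX+XB^T,\qquad \Pi(X):=\sum_{i=1}^mN_iXM_i^T .
\]
The subject of this paper is the \emph{generalized Sylvester equation}
\begin{equation}\label{eq:Sylv}
 \cL(X)+\Pi(X)=C,\qquad C=C_1C_2^T,\quad C_1,C_2\in\RR^{n\times r}.
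\end{equation}
We look for bounds, independent of $n$, on the numerical rank
\[
 \rank_\eps(X):=\min\{\rank(Y)\mid \|X-Y\|_F\le\eps\|X\|_F\}.
\]
With $[A,N]:=AN-NA$, the failure of the left coefficients to commute is measured
by
\[
 s:=\sum_{i=1}^m\rank[A,N_i],\qquad \bar s:=s+\sum_{i<j}\rank[N_i,N_j].
\]
These two numbers agree when $m=1$.

Jarlebring, Mele, Palitta and Ringh \cite{JMPR} introduced the class of
equations for which $s$, and its counterpart for $B$ and the $M_i$, are small.
They designed an extended Krylov method for this class and justified it by a
low-rank approximability theorem \cite[Theorem~2.4]{JMPR}. For stable $A$ and
$B$, that theorem approximates the first $\ell+1$ terms of the Neumann series of
$X$, with error $\bar Ke^{-\pi\sqrt k}$ where $\bar K$ is independent of $k$, by
a matrix of rank at most
\begin{equation}\label{eq:old}
 r\sum_{j=0}^{\ell}(2k+1)^{j+1}m^j .
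\end{equation}
The series converges if the spectral radius $\rho(\cL^{-1}\Pi)$ is less than
one. To guarantee accuracy $\eps$ in this way, one takes $\ell$ of order
$\log(1/\eps)$ and $k$ at least of order $\log^2(1/\eps)$. Then \eqref{eq:old}
grows at least like $\eps^{-c\log\log(1/\eps)}$. The commutators do not enter
this estimate, and faster singular value decay was observed in the experiments
of \cite{JMPR}.

We show that the commutators decide the worst-case order of growth. Our main
result, Theorem~\ref{thm:main}, concerns symmetric positive definite
coefficients and allows $\rho(\cL^{-1}\Pi)$ to be arbitrarily large. For example,
for $AX+XB+NXM=C$ it gives a bound with leading term
\[
 \frac{3}{4\pi^4}\,\bigl(r+\rank[A,N]\bigr)\,
 \log\cond(A)\,\log\cond(N)\,\log^2(1/\eps),
\]
as $\eps\to0$ and then $\cond(A),\cond(N)\to\infty$. Nothing is assumed about
$[B,M]$. The constant $3/(4\pi^4)$, and its analogue for every $m$, is optimal
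(Theorem~\ref{thm:sharp}).

Our second result, Theorem~\ref{thm:Neumann}, improves \eqref{eq:old} under the
original hypotheses of \cite{JMPR}, with no symmetry. To describe how precise it
is, take $m\ge1$, symmetric $A,B$ with spectra in $[1,\kappa]$, $\kappa\ge2$, and
$\|\cL^{-1}\Pi\|\le\beta<1$ in the norm induced by $\|\cdot\|_F$. As $\eps\to0$,
the worst-case value of $\rank_\eps(X)$ behaves as follows
(Corollary~\ref{cor:three}).
\begin{itemize}
\item With no assumption on the commutators, it lies between two powers of
$1/\eps$, both with exponent $(\log(m\log\kappa)+O_\beta(1))/\log(1/\beta)$.
\item If $s$ is bounded, it is $\eps^{-\log m/\log(1/\beta)+o(1)}$.
\item If $\bar s$ is bounded, it is of exact order
$\log\kappa\,\log^{m+1}(1/\eps)$.
\end{itemize}

Equation \eqref{eq:Sylv} describes, among other things, Gramians of bilinear and
stochastic systems \cite{BD}. For $m=0$ low-rank approximability is well
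understood \cite{Penzl,Grasedyck,BT}. If $A,B$ are symmetric with spectra in
$[1,\kappa]$, Zolotarev's rational functions give
$\rank_\eps(X)\le r\lceil\pi^{-2}\log(4\kappa)\log(4/\eps)\rceil$; see Beckermann
and Townsend \cite{BT}. Theorem~\ref{thm:main} is a multiterm version of this
estimate. For $m\ge1$, Benner and Breiten \cite{BB} treated coefficients $N_i$ of
low rank. Kressner and Uschmajew \cite{KU} compared the contraction rate of a
fixed-point iteration with the growth of the rank. For symmetric positive
definite $\cL+\Pi$ they obtained ranks polynomial in $1/\eps$, with an exponent
of order $\cond(\cL+\Pi)\log(m+3)$. Section~\ref{sec:Krylov} uses the same
principle, with ADI approximations of $\cL^{-1}$; inexact splittings of this
kind are used as solvers in \cite{Damm,SSS,RRE}. The recent paper \cite{RRE}
still refers to \cite{JMPR} for the approximability of \eqref{eq:Sylv}.

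If the left coefficients are symmetric and commute exactly, \eqref{eq:Sylv} is a
linear system depending on $m+1$ parameters. For coercive systems of this kind,
polynomial approximation is known to give ranks $O(\log^{m+1}(1/\eps))$, with
constants that grow algebraically with the parameter ranges \cite{KT,BC}. Width
asymptotics for holomorphic functions of several variables are studied in
\cite{BN}. To our knowledge, the extension to nonzero commutators, the optimal
dependence on the condition numbers, and the lower bounds for \eqref{eq:Sylv} are
new.

Section~\ref{sec:rep} derives an integral representation of $X$ and proves the
main theorem. Section~\ref{sec:Krylov} treats the Neumann series and Krylov
projection. The examples giving the lower bounds are in Section~\ref{sec:ex},
and Section~\ref{sec:conc} lists what remains open.

Throughout, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms,
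and $\cond$ is the spectral condition number. The spectrum of $A$ is
$\Lambda(A)$, the imaginary unit is $\ii$, and logarithms are natural. We write
$e_j$ for a canonical basis vector, $\mathbf 1$ for the vector of ones, $\otimes$
for the Kronecker product, and $H^{\circ j}$ for the entrywise $j$-th power of
$H$.

\section{Representation and approximation for positive definite coefficients}
\label{sec:rep}

In this section $A,B,N_i,M_i$ are symmetric positive definite, so that
\eqref{eq:Sylv} has a unique solution. Put $p:=m+1$ and
\[
 (A_1,\dots,A_p):=(A,N_1,\dots,N_m),\qquad
 (B_0,\dots,B_p):=(B,I,M_1,\dots,M_m).
\]
The equation becomes
\begin{equation}\label{eq:multi}
 XB_0+\sum_{j=1}^pA_jXB_j=C .
\end{equation}
Let $\cond(A_j)\le\kappa_j$ and $\cond(B_j)\le\tau$ for all $j$, and let
$\kappa:=\max_j\kappa_j$. Moving a scalar from $A_j$ to $B_j$, or scaling the
whole equation, does not change $X$. We may therefore assume in this section
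that
\begin{equation}\label{eq:normal}
 \Lambda(A_j)\subseteq[1,\kappa_j],\qquad \max_{0\le j\le p}\|B_j\|_2=1 .
\end{equation}
In particular $\|C\|_F\le(p+1)\kappa\|X\|_F$.

\subsection{Representation as a Mellin integral}

The rate of approximation will be governed by the following norm on $\RR^p$:
\[
 h(\xi):=\frac\pi2\Bigl(\sum_j|\xi_j|+\Bigl|\sum_j\xi_j\Bigr|\Bigr)
 =\pi\max\Bigl\{\sum_{\xi_j>0}|\xi_j|,\ \sum_{\xi_j<0}|\xi_j|\Bigr\}.
\]
We have $h(e_j)=\pi$, and $h$ does not increase when a coordinate is multiplied
by a number in $[0,1]$. In an orthant with $j$ positive coordinates, the unit
ball of $h$ is a product of two simplices and has volume $\pi^{-p}/(j!(p-j)!)$.
Since $\sum_j\binom pj^2=\binom{2p}p$,
\begin{equation}\label{eq:gamma}
 \gamma_p:=\frac{\vol\{h\le1\}}{(2\pi)^p}
 =\frac{1}{p!\,(2\pi^2)^p}\binom{2p}{p}.
\end{equation}
Thus $\gamma_1=1/\pi^2$ and $\gamma_2=3/(4\pi^4)$.

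We first replace the left coefficients by scalars. Write
$T(a):=B_0+\sum_ja_jB_j$ and, for positive $a$,
$a^\zeta:=a_1^{\zeta_1}\cdots a_p^{\zeta_p}$.

\begin{lemma}\label{lem:Mellin}
There is a matrix-valued measure $\Phi$ on
$\{\zeta\in\CC^p\mid|\re\zeta_j|\le2\text{ for all }j\}$ such that
\[
 T(a)^{-1}=\int a^\zeta\,d\Phi(\zeta),\qquad a\in(0,\infty)^p,
\]
and, for every $0<\eta<1/2$,
\begin{equation}\label{eq:Phi}
 \int(1+|\zeta|)\,e^{(1-2\eta)h(\im\zeta)}\,\|d\Phi(\zeta)\|_2\le K\tau,
\end{equation}
where $K$ depends only on $p$ and $\eta$.
\end{lemma}

\begin{proof}
Let $u=x+\ii\theta$, with $x\in\RR^p$ and $\theta$ in one of the two cubes
$\pm[0,(1-\eta)\pi]^p$. Put $\psi:=\pm(1-\eta)\pi/2$, with the same sign, and let
$e^u$ be the entrywise exponential. The Hermitian part of $e^{-\ii\psi}T(e^u)$ is
\[
 \cos(\psi)B_0+\sum_je^{x_j}\cos(\theta_j-\psi)B_j
 \succeq\sin(\eta\pi/2)\,T(e^x)\succeq\eta\tau^{-1}e^{-\|x\|_1}I,
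\]
because one of the $B_j$ is at least $\tau^{-1}I$ by \eqref{eq:normal}. Hence
$\|T(e^u)^{-1}\|_2\le\eta^{-1}\tau e^{\|x\|_1}$.

Let $w(u):=\prod_j(e^{u_j/4}+e^{-u_j/4})^8$. The real part of
$e^{u_j/4}+e^{-u_j/4}$ is at least $e^{|x_j|/4}/\sqrt2$, so
$|w(u)|\ge16^{-p}e^{2\|x\|_1}$. The function $g(u):=T(e^u)^{-1}/w(u)$ is
therefore holomorphic near all these $u$, and
$\|g(u)\|_2\le16^p\eta^{-1}\tau e^{-\|x\|_1}$. In the integral
\[
 \hat g(\xi):=(2\pi)^{-p}\int_{\RR^p} g(x)e^{-\ii\xi\cdot x}\,dx
\]
we shift the contours, one variable at a time, to $\RR^p+\ii\theta$. This gives
$\|\hat g(\xi)\|_2\le K\tau e^{\xi\cdot\theta}$. The minimum of $\xi\cdot\theta$
over the two cubes is $-(1-\eta)h(\xi)$, so
\[
 \|\hat g(\xi)\|_2\le K\tau e^{-(1-\eta)h(\xi)} .
\]
Now expand $w(x)=\sum_bw_be^{b\cdot x}$, a finite sum over points
$b\in[-2,2]^p$. By Fourier inversion,
$T(e^x)^{-1}=\sum_bw_b\int e^{(b+\ii\xi)\cdot x}\hat g(\xi)\,d\xi$. The measure
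with density $w_b\hat g(\xi)$ on each of the planes $\zeta=b+\ii\xi$ has the
required properties.
\end{proof}

We now substitute the matrices $A_j$ for the scalars $a_j$ in a fixed order, as
in Feynman's ordered operator calculus \cite{Feynman}. Define
$\bA^\zeta:=A_1^{\zeta_1}\cdots A_p^{\zeta_p}$ and, for $1\le j<k\le p$,
\[
 D_{jk}(\zeta):=A_1^{\zeta_1}\cdots A_{k-1}^{\zeta_{k-1}}\,
 [A_k^{\zeta_k},A_j]\,A_{k+1}^{\zeta_{k+1}}\cdots A_p^{\zeta_p}.
\]

\begin{thm}[Solution as a Mellin integral]\label{thm:rep}
The solution of \eqref{eq:multi} satisfies
\begin{equation}\label{eq:rep}
 X=\int\Bigl(\bA^\zeta C-\sum_{j<k}D_{jk}(\zeta)XB_j\Bigr)\,d\Phi(\zeta).
\end{equation}
\end{thm}

\begin{proof}
The product rule for commutators gives
$\bA^\zeta A_j=\bA^{\zeta+e_j}+\sum_{k>j}D_{jk}(\zeta)$. By \eqref{eq:multi}, the
integrand in \eqref{eq:rep} therefore equals
$\bA^\zeta XB_0+\sum_j\bA^{\zeta+e_j}XB_j$.

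For $a\in\Lambda(A_1)\times\dots\times\Lambda(A_p)$, let
$P(a):=P_1(a_1)\cdots P_p(a_p)$ be the ordered product of the corresponding
spectral projectors. Then $\bA^\zeta=\sum_aa^\zeta P(a)$ and $\sum_aP(a)=I$. The
integrand is thus $\sum_aa^\zeta P(a)XT(a)$, and its integral is
$\sum_aP(a)XT(a)T(a)^{-1}=X$.
\end{proof}

The unknown appears on both sides of \eqref{eq:rep}, and the commutator terms
need not be small. This causes no difficulty. We only use the formula to locate
the columns of $X$, and on the right-hand side $X$ is always preceded by a
commutator.

\subsection{Low-rank approximability}

We need to approximate an arbitrary power $a^z$ by imaginary powers whose
exponents lie on a lattice and are close to $\ii\im z$. The following lemma is a
variant of Gaussian-regularized sampling, cf.\ \cite{DR,Qian}.

\begin{lemma}\label{lem:sample}
Let $\kappa\ge1$, $L\ge c\ge1$ and $\omega:=2\pi/(\log\kappa+2c)$. For every
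$z\in\CC$ with $|\re z|\le3$ there is a function
\[
 t(a)=\sum_{\nu\in\ZZ,\ |\nu\omega-\im z|\le2L/c}t_\nu\,a^{\ii\nu\omega}
\]
such that $|a^z-t(a)|\le K\kappa^4e^{-L}$ on $[1,\kappa]$. The constant $K$
depends only on $c$.
\end{lemma}

\begin{proof}
Put $\lambda:=\log\kappa$. Let $E$ be the function of period $\lambda+2c$ that
equals $e^{zu}$ on $[-c,\lambda+c)$, so $|E|\le\kappa^3e^{3c}$. Let $g$ be the
centered Gaussian density with variance $\sigma^2:=c^2/(2L)\le c/2$, and set
\[
 F(u):=\int_\RR E(u-x)e^{zx}g(x)\,dx .
\]
If $u\in[0,\lambda]$ and $|x|<c$, the integrand is $e^{zu}g(x)$. Also
$g(c+y)\le e^{-L}g(y)$ for $y\ge0$. Hence, on $[0,\lambda]$,
\[
 |F(u)-e^{zu}|\le2\kappa^3e^{3c}\int_{|x|\ge c}e^{3|x|}g(x)\,dx
 \le4\kappa^3e^{6c+9\sigma^2/2}e^{-L}.
\]
The function $F$ is periodic and continuous. Its Fourier coefficients are
$F_\nu=E_\nu\exp(\sigma^2(z-\ii\nu\omega)^2/2)$, where $E_\nu$ are those of $E$.
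With $y_\nu:=|\nu\omega-\im z|$ this gives
$|F_\nu|\le K\kappa^3\exp(-c^2y_\nu^2/(4L))$. If $y_\nu>2L/c$, the exponential is
at most $e^{-cy_\nu/2}$, and
\[
 \sum_{y_\nu>2L/c}e^{-cy_\nu/2}\le\frac{2e^{-L}}{1-e^{-c\omega/2}}
 \le2\Bigl(1+\frac2{c\omega}\Bigr)e^{-L}\le4\kappa e^{-L}.
\]
The choice $t_\nu:=F_\nu$, with $u=\log a$, proves the lemma.
\end{proof}

\begin{thm}[Low-rank approximability, positive definite case]\label{thm:main}
For every $m\ge0$ and $\delta>0$ there is a constant $K$ with the following
property. Let $A,B,N_i,M_i$ be symmetric positive definite and let $p=m+1$. Let
the condition numbers of $A,N_1,\dots,N_m$ be at most $\kappa_1,\dots,\kappa_p$,
let those of $B,M_1,\dots,M_m$ be at most $\tau$, and let
$\kappa=\max_j\kappa_j$. Then, for $0<\eps<1$, the solution of \eqref{eq:Sylv}
satisfies
\begin{equation}\label{eq:main}
 \rank_\eps(X)\le(1+\delta)\,\gamma_p\,(r+\bar s)
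 \Bigl(\log\frac\tau\eps+K\log(2\kappa)\Bigr)^{p}\,
 \prod_{j=1}^p(\log\kappa_j+K),
\end{equation}
with $\gamma_p$ given by \eqref{eq:gamma}.
\end{thm}

\begin{proof}
Choose $0<\eta<1/2$ and $c\ge1$ such that
\begin{equation}\label{eq:choice}
 \Bigl(\frac{1+4\pi p/c}{1-2\eta}\Bigr)^p\le1+\delta .
\end{equation}
Below, $K$ denotes constants that depend only on $p,\eta,c$. For a number
$L\ge c$ to be fixed later, put $\omega_j:=2\pi/(\log\kappa_j+2c)$ and
\[
 \Xi:=\{\xi\in\omega_1\ZZ\times\dots\times\omega_p\ZZ\mid
 h(\xi)\le(1+2\pi p/c)L\}.
\]
Let $\cS\subseteq\CC^n$ be spanned by the columns of $C_1$ and of all
$[A_k,A_j]$, so that $\dim\cS\le r+\bar s$. The approximation space is
\[
 \cV:=\sum_{\xi\in\Xi}\bA^{\ii\xi}\cS .
\]
Denote by $P^\perp$ the orthogonal projector onto $\cV^\perp$.

\emph{Step 1: ordered powers.} Suppose that $|\re\zeta_j|\le3$ for all $j$ and
that the columns of $Y$ lie in $\cS$. We claim that
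\begin{equation}\label{eq:step1}
 \|P^\perp\bA^\zeta Y\|_F\le K\kappa^{4p}e^{(1-2\eta)(h(\im\zeta)-L)}\|Y\|_F .
\end{equation}
If $h(\im\zeta)\ge L$, this follows from $\|\bA^\zeta\|_2\le\kappa^{3p}$.
Otherwise, let $t_j$ be given by Lemma~\ref{lem:sample} for $\kappa_j$ and
$\zeta_j$. Replacing the factors one at a time, which requires no commutativity,
we get
\[
 \|\bA^\zeta-t_1(A_1)\cdots t_p(A_p)\|_2\le K\kappa^{4p}e^{-L}.
\]
The product $t_1(A_1)\cdots t_p(A_p)$ is a combination of matrices
$\bA^{\ii\xi}$, where $\xi$ is a lattice point with $|\xi_j-\im\zeta_j|\le2L/c$
for all $j$. Such points belong to $\Xi$. Thus
$P^\perp t_1(A_1)\cdots t_p(A_p)Y=0$, and \eqref{eq:step1} follows.

\emph{Step 2: commutator terms.} For distinct $a,b>0$ we have the classical
identities
\[
 \frac{a^z-b^z}{\log a-\log b}=z\int_0^1a^{tz}b^{(1-t)z}\,dt,\qquad
 \frac{\log a-\log b}{a-b}
 =\int_\RR\frac{\pi\,a^{-\frac12+\ii y}\,b^{-\frac12-\ii y}}{2\cosh^2(\pi y)}\,dy .
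\]
The second is the formula
$\int e^{\ii xy}\sech^2(\pi y)\,dy=x/(\pi\sinh(x/2))$ at $x=\log(a/b)$. Comparing
entries in an eigenbasis of $A_k$, we obtain
\[
 [A_k^z,A_j]=z\int_0^1\!\!\int_\RR
 A_k^{tz-\frac12+\ii y}\,[A_k,A_j]\,A_k^{(1-t)z-\frac12-\ii y}\,
 \frac{\pi\,dy\,dt}{2\cosh^2(\pi y)} .
\]
Let $\zeta$ lie in the support of $\Phi$. Then $D_{jk}(\zeta)$ is $\zeta_k$ times
the integral, with the same weight, of matrices $\bA^{\zeta'}[A_k,A_j]W$, where
$\|W\|_2\le\kappa^{2p}$ and
\[
 \zeta'=(\zeta_1,\dots,\zeta_{k-1},\ t\zeta_k-\tfrac12+\ii y,\ 0,\dots,0).
\]
The real parts of these exponents lie in $[-3,3]$. The monotonicity of $h$ gives
$h(\im\zeta')\le h(\im\zeta)+\pi|y|$. We apply \eqref{eq:step1} at $\zeta'$ to
$Y=[A_k,A_j]WXB_j$. Since $\|[A_k,A_j]\|_2\le2\kappa^2$ and
$e^{\pi|y|}\sech^2(\pi y)$ is integrable, it follows that
\[
 \|P^\perp D_{jk}(\zeta)XB_j\|_F
 \le K|\zeta|\,\kappa^{6p+2}e^{(1-2\eta)(h(\im\zeta)-L)}\|X\|_F .
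\]

\emph{Step 3: the error.} Multiply \eqref{eq:rep} by $P^\perp$. Step~1 with
$Y=C$, Step~2 and \eqref{eq:Phi} give
\[
 \|P^\perp X\|_F\le K\tau\kappa^{6p+2}e^{-(1-2\eta)L}\|X\|_F .
\]
Take $L:=(\log(\tau/\eps)+K'\log(2\kappa))/(1-2\eta)$. If $K'=K'(p,\eta,c)$ is
large enough, then $L\ge c$ and the right-hand side is at most $\eps\|X\|_F$. A
real matrix has real best low-rank approximations, so
$\rank_\eps(X)\le\dim\cV\le(r+\bar s)|\Xi|$.

\emph{Step 4: the dimension.} The cells $\xi+\prod_j[-\omega_j/2,\omega_j/2)$,
$\xi\in\Xi$, are disjoint. Since $\omega_j\le\pi/c$ and $L\ge1$, they lie in
$\{h\le(1+4\pi p/c)L\}$. Comparing volumes,
\[
 |\Xi|\le\gamma_p\,(1+4\pi p/c)^pL^p\prod_{j=1}^p(\log\kappa_j+2c).
\]
Together with \eqref{eq:choice}, this proves \eqref{eq:main}.
\end{proof}

The bound does not change when $\Pi$ is multiplied by a positive number, however
large. It therefore covers equations for which the Neumann series diverges.
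Banded Toeplitz matrices provide a simple family with bounded $\bar s$: the
commutator of two of them with half-bandwidth $b$ has rank at most $2b$.

\begin{remark}
Suppose that further terms $E_iXF_i^T$, with arbitrary $E_i$ and $F_i$, are added
to the left-hand side of \eqref{eq:Sylv}. Moving them to the right-hand side
shows that every solution satisfies \eqref{eq:main} with $r$ replaced by
$r+\sum_i\rank(E_i)$. This includes the low-rank corrections considered in
\cite{BB}.
\end{remark}

\section{Neumann series and Krylov subspaces}\label{sec:Krylov}

We now drop the symmetry assumptions and let $m\ge1$. As in \cite{JMPR}, we assume
that $\Lambda(A)\cup\Lambda(B)$ lies in the open left half-plane and that
$\cK:=\cL^{-1}\Pi$ satisfies $\rho(\cK)<1$. After a change of sign in
\eqref{eq:Sylv}, we may use the right half-plane instead. Let $\|\cdot\|$ be any
norm on $\RR^{n\times n}$, and give operators the induced norm. We fix
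$0<\beta<1$ and $\mu\ge1$ such that
\begin{equation}\label{eq:H1}
 \|\cK^j\|\le\mu\beta^j,\qquad j\ge0 .
\end{equation}
Such a $\mu$ exists for every $\beta\in(\rho(\cK),1)$.

\subsection{Rational Krylov subspaces and low-rank commutators}

We recall the ADI approximation of $\cL^{-1}$, in the form used in
\cite[Section~2]{BT}. Let $\varphi=f/q$, where $f$ and $q$ are real polynomials
of degree at most $k$, $k\ge1$, and $q(A)$ and $f(-B)$ are nonsingular. Write
\[
 q(x)f(y)-f(x)q(y)=(x-y)\sum_{i=0}^{k-1}x^ib_i(y),
\]
and define
\begin{align*}
 \cR(Y)&:=q(A)^{-1}f(A)\,Y\,q(-B^T)f(-B^T)^{-1},\\
 \cP(Y)&:=\sum_{i=0}^{k-1}q(A)^{-1}A^i\,Y\,b_i(-B^T)f(-B^T)^{-1}.
\end{align*}
Then $\cP=(I-\cR)\cL^{-1}$. The operator $\cP$ multiplies ranks by at most $k$,
and $\cR$ does not increase them. We only ask for the fixed accuracy
\begin{equation}\label{eq:H2}
 \|\cR\|\le\beta/(6\mu).
\end{equation}
This can always be achieved with $\varphi(z)=((z-1)/(z+1))^k$ and $k$ large,
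since the Cayley transforms of $A$ and $B$ have spectral radius less than one.

Suppose that $A$ and $B$ are symmetric with spectra in $[a,b]$, $0<a<b$. In the
Frobenius norm, and in the energy norm
$\|Y\|_\cL:=\langle\cL(Y),Y\rangle_F^{1/2}$, we then have
\begin{equation}\label{eq:ratio}
 \|\cR\|\le\max_{[a,b]}|\varphi|\Big/\min_{[-b,-a]}|\varphi| .
\end{equation}
For Zolotarev's function this quotient is at most $4\exp(-\pi^2k/\log(4b/a))$
\cite[Section~3]{BT}. Hence \eqref{eq:H2} holds with
\begin{equation}\label{eq:k}
 k=\bigl\lceil\pi^{-2}\log(4b/a)\log(24\mu/\beta)\bigr\rceil .
\end{equation}

For a subspace $\cS\subseteq\RR^n$, consider the nested rational Krylov subspaces
\[
 \cQ_j(A,\cS):=q(A)^{-j}\sum_{i=0}^{jk}A^i\cS .
\]
If $\range(Y)\subseteq\cQ_j(A,\cS)$, then the ranges of $\cR(Y)$ and $\cP(Y)$ lie
in $\cQ_{j+1}(A,\cS)$. The next lemma carries \cite[Theorem~3.5]{JMPR} over from
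extended to rational Krylov subspaces, an extension suggested in
\cite[Section~5]{JMPR}.

\begin{lemma}\label{lem:comm}
For every $N\in\RR^{n\times n}$,
\[
 N\cQ_j(A,\cS)\subseteq\cQ_j(A,\,N\cS+\range[A,N]).
\]
\end{lemma}

\begin{proof}
Let $G:=q(A)^j$ and $i\le jk$. The identity
$[A^l,N]=\sum_{t<l}A^t[A,N]A^{l-1-t}$ shows that the ranges of $[A^i,N]$ and
$[G,N]$ lie in $\sum_{t<jk}A^t\range[A,N]$. The claim now follows from
\[
 NG^{-1}A^i=G^{-1}\bigl(A^iN-[A^i,N]+[G,N]G^{-1}A^i\bigr).\qedhere
\]
\end{proof}

The starting blocks proposed in \cite[Section~3.2]{JMPR} span the spaces
\begin{equation}\label{eq:S}
 \cS_0:=\range(C_1),\qquad
 \cS_{j+1}:=\cS_j+\sum_{i=1}^m\bigl(N_i\cS_j+\range[A,N_i]\bigr).
\end{equation}

\subsection{Low-rank approximability}

In contrast to \eqref{eq:old}, the degree $k$ in the next theorem does not depend
on the target accuracy.

\begin{thm}[Low-rank approximability, convergent splitting]\label{thm:Neumann}
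Assume \eqref{eq:H1} and \eqref{eq:H2}. For every $\ell\ge0$ there is a matrix
$\bar X$ with
\begin{equation}\label{eq:err}
 \|X-\bar X\|\le(\mu+3)\beta^{\ell+1}\|X\|,\qquad
 \range(\bar X)\subseteq\cQ_{2\ell+1}(A,\cS_\ell),
\end{equation}
whose rank satisfies all three of the following bounds:
\begin{enumerate}
\item[(i)] $\rank(\bar X)\le4kr\,(4km)^\ell$;
\item[(ii)] $\rank(\bar X)\le2k(\ell+1)(r+s)(1+m+\dots+m^\ell)$;
\item[(iii)] $\rank(\bar X)\le2k(\ell+1)(r+\bar s)\binom{\ell+m}{m}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $Y_j:=(-\cK)^j\cL^{-1}(C)$ be the terms of the Neumann series. Since
$\cL^{-1}(C)=(I+\cK)(X)$,
\begin{equation}\label{eq:tail}
 \Bigl\|X-\sum_{j=0}^\ell Y_j\Bigr\|=\|\cK^{\ell+1}(X)\|
 \le\mu\beta^{\ell+1}\|X\| .
\end{equation}
Insert $\cL^{-1}=\sum_{i\ge0}\cR^i\cP$ for each of the $j+1$ inverses in $Y_j$.
This gives $Y_j=\sum_\alpha Y_{j,\alpha}$, where
$\alpha=(\alpha_0,\dots,\alpha_j)$ runs over all multi-indices and
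\[
 Y_{j,\alpha}:=(-1)^j(\cR^{\alpha_j}\cP\Pi)\cdots(\cR^{\alpha_1}\cP\Pi)\,
 \cR^{\alpha_0}\cP(C).
\]
We truncate by the total degree $|\alpha|$ and set
\[
 \bar X:=\sum_{j=0}^\ell\ \sum_{|\alpha|\le\ell}Y_{j,\alpha}.
\]

Put $\delta:=\beta/(6\mu)$. From $\cP\Pi=(I-\cR)\cK$ and
$\cP(C)=(I-\cR)(I+\cK)(X)$ we get
$\|Y_{j,\alpha}\|\le2\delta^{|\alpha|}(3\mu/2)^{j+1}\|X\|$. Moreover,
\[
 \sum_{|\alpha|>\ell}\delta^{|\alpha|}
 \le(2\delta)^{\ell+1}\sum_\alpha2^{-|\alpha|}=(2\delta)^{\ell+1}2^{j+1}.
\]
The omitted terms with $j\le\ell$ therefore have total norm at most
\[
 2(2\delta)^{\ell+1}\sum_{j=0}^\ell(3\mu)^{j+1}\|X\|
 \le3(6\mu\delta)^{\ell+1}\|X\|=3\beta^{\ell+1}\|X\| .
\]
With \eqref{eq:tail}, this is the error bound in \eqref{eq:err}.

A retained term contains $|\alpha|+j+1\le2\ell+1$ factors $\cR$ or $\cP$, and
each raises the index of $\cQ$ by one. It contains $j\le\ell$ factors $\Pi$. By
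Lemma~\ref{lem:comm}, each of these raises the index of $\cS$ by one and leaves
that of $\cQ$ unchanged. This proves the inclusion in \eqref{eq:err}, and hence
\begin{equation}\label{eq:dim}
 \rank(\bar X)\le((2\ell+1)k+1)\dim\cS_\ell\le2k(\ell+1)\dim\cS_\ell .
\end{equation}

For (i), note that $\rank(Y_{j,\alpha})\le k^{j+1}m^jr$. For each $j$ there are
$\binom{\ell+j+1}{j+1}\le2^{\ell+j+1}$ retained terms. Thus
$\rank(\bar X)\le2^{\ell+1}kr\sum_{j\le\ell}(2km)^j\le4kr(4km)^\ell$.

For (ii), let $\mathcal U$ be spanned by the columns of $C_1$ and of the
$[A,N_i]$. Then $\cS_\ell\subseteq\sum_WW\mathcal U$, where $W$ runs over the
words of length at most $\ell$ in $N_1,\dots,N_m$. Now apply \eqref{eq:dim}.

For (iii), enlarge $\mathcal U$ by the ranges of the $[N_i,N_j]$. Exchanging two
adjacent letters of $W$ changes a vector $Wv$ by $\pm W'[N_i,N_j]W''v$. This
vector lies in $W'\mathcal U$, and $W'$ is shorter than $W$. By induction on the
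length, the $\binom{\ell+m}m$ ordered words $N_1^{\nu_1}\cdots N_m^{\nu_m}$ with
$|\nu|\le\ell$ suffice in the sum above. Again \eqref{eq:dim} gives the result.
\end{proof}

\begin{remark}
Relations among the coefficients can make the subspace in \eqref{eq:err} smaller.
In the MIMO example of \cite[Section~4.1]{JMPR}, $A=\mathrm{tridiag}(2,-5,2)$ and,
up to a common scalar, $N_1=\mathrm{tridiag}(3,0,-3)$ and $N_2=I-N_1$. The range
of $[A,N_1]$ is spanned by $e_1$ and $e_n$, and
\[
 N_1^2=\tfrac94(A+5I)^2-36I+18(e_1e_1^T+e_ne_n^T).
\]
Hence $\cS_\ell\subseteq\sum_{i\le2\ell}A^i\range(C_1,N_1C_1,e_1,e_n)$, and the
dimension of $\cQ_{2\ell+1}(A,\cS_\ell)$ is $O(kr\ell)$. Under \eqref{eq:H1}, the
singular values of $X$ in this example thus decay exponentially.
\end{remark}

\subsection{Convergence of the projection method}

Let $V$ and $W$ have orthonormal columns. The Galerkin approximation
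$X_G=VZW^T$ is defined by the projected problem
$V^T(\cL(X_G)+\Pi(X_G)-C)W=0$. Let $\cS_\ell'$ be defined as in \eqref{eq:S},
with $B,M_i,C_2$ in place of $A,N_i,C_1$. The quasi-optimality of Galerkin
methods (for matrix equations, see \cite{PS}) turns \eqref{eq:err} into an error
bound.

\begin{proposition}
Let $A,B$ be symmetric with spectra in $[a,b]$, $0<a<b$, and assume
$\|\cK\|_\cL\le\beta<1$. Let the quotient in \eqref{eq:ratio} be at most
$\beta/6$. If $\range(V)\supseteq\cQ_{2\ell+1}(A,\cS_\ell)$ and
$\range(W)\supseteq\cQ_{2\ell+1}(B,\cS'_\ell)$, then the projected problem is
uniquely solvable and
\[
 \|X-X_G\|_\cL\le8\sqrt{\frac ba}\ \frac{1+\beta}{1-\beta}\,
 \beta^{\ell+1}\|X\|_\cL .
\]
One may use Zolotarev's poles, with $k$ from \eqref{eq:k} and $\mu=1$. One may
also use the extended Krylov subspaces
\[
 \sum_{|i|\le(2\ell+1)d}A^i\cS_\ell,\qquad
 \sum_{|i|\le(2\ell+1)d}B^i\cS'_\ell,\qquad
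 d:=\Bigl\lceil\frac14\Bigl(\frac ba\Bigr)^{1/4}\log\frac{12}\beta\Bigr\rceil .
\]
\end{proposition}

\begin{proof}
In the energy norm, the form
$\langle(\cL+\Pi)(Y),Z\rangle_F=\langle(I+\cK)(Y),Z\rangle_\cL$ has continuity
constant $1+\beta$ and coercivity constant $1-\beta$. So $X_G$ exists and is
unique, and C\'ea's lemma gives
\[
 \|X-X_G\|_\cL\le\frac{1+\beta}{1-\beta}\,\|X-VV^TXWW^T\|_\cL .
\]
We have $2a\|Y\|_F^2\le\|Y\|_\cL^2\le2b\|Y\|_F^2$. Apply
Theorem~\ref{thm:Neumann}, with $\mu=1$, to \eqref{eq:Sylv} and to its transpose.
It shows that $\|X-VV^TX\|_F$ and $\|X-XWW^T\|_F$ are both at most
$4\beta^{\ell+1}\|X\|_\cL/\sqrt{2a}$. The error bound follows.

For the last statement we use a Chebyshev polynomial $T_d$, obtaining the rate
familiar from the Lyapunov equation \cite{KS}. Let $\omega:=(b/a)^{1/4}$,
$w:=\omega^2+\omega^{-2}$ and
\[
 \varphi(z):=T_d\Bigl(\frac{w+2-2u(z)}{w-2}\Bigr),\qquad
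 u(z):=\frac z{\sqrt{ab}}+\frac{\sqrt{ab}}z .
\]
Here $q(z)=z^d$ and $k=2d$, so the spaces $\cQ_{2\ell+1}$ are the stated ones. On
$[a,b]$ we have $2\le u\le w$ and $|\varphi|\le1$. For $z<0$ the argument of $T_d$
is at least $(w+6)/(w-2)=(x+x^{-1})/2$, where
$x=((\omega+1)/(\omega-1))^2\ge e^{4/\omega}$. The quotient in \eqref{eq:ratio}
is thus at most $2e^{-4d/\omega}\le\beta/6$.
\end{proof}

If $\Pi$ is self-adjoint, then $\|\cK\|_\cL=\rho(\cK)$, and the contraction
hypothesis of the proposition is just $\rho(\cK)<1$.

\section{Extremal examples}\label{sec:ex}

\subsection{Diagonal positive definite coefficients}

The first example shows that $\gamma_p$ cannot be replaced by a smaller number in
Theorem~\ref{thm:main}. It comes from a truncated convolution operator. We count
its singular values by a concentration argument in the tradition of Widom
\cite{Widom} and Landau \cite{Landau}.

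\begin{thm}[Optimality of the constant]\label{thm:sharp}
Let $p=m+1\ge1$, $r\ge1$, $\kappa_1,\dots,\kappa_p>1$ and $0<\delta<1$. There are
$\tau$ and $\eps_0>0$ such that, for every $\eps<\eps_0$, some equation
\eqref{eq:Sylv} with diagonal coefficients satisfies the hypotheses of
Theorem~\ref{thm:main} and
\[
 \rank_\eps(X)\ge(1-\delta)\,\gamma_p\,r\,\log^p(1/\eps)\prod_{j=1}^p\log\kappa_j .
\]
\end{thm}

\begin{proof}
Fix $\eta>0$ with $(1-\eta)(1+\eta)^{-2p}>1-\delta$. Fix a closed box
$Q\subset\prod_j(0,\log\kappa_j)$ of volume $|Q|\ge(1-\eta)\prod_j\log\kappa_j$.
The function
\[
 G(u):=\frac{e^{(u_1+\dots+u_p)/(p+1)}}{1+e^{u_1}+\dots+e^{u_p}}
\]
decays exponentially on $\RR^p$. With $\xi_0:=-\xi_1-\dots-\xi_p$, Dirichlet's
integral and Stirling's formula give
\[
 \Bigl|\int_{\RR^p}G(u)e^{-\ii\xi\cdot u}\,du\Bigr|
 =\prod_{j=0}^p\Bigl|\Gamma\Bigl(\frac1{p+1}-\ii\xi_j\Bigr)\Bigr|
 \ge c\,e^{-(1+\eta)h(\xi)},
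\]
where $c=c(p,\eta)>0$. Consider the Hilbert--Schmidt operator
\[
 \cX:L^2(Q)\to L^2(\RR^p),\qquad(\cX f)(v):=\int_QG(u+v)f(u)\,du .
\]
Let $P_L$ be the orthogonal projector of $L^2(\RR^p)$ onto the functions with
Fourier support in $\{h\le(1+\eta)L\}$. Extending $f$ by zero and using
Plancherel's theorem, we get
\[
 \|\cX f\|\ge c\,e^{-(1+\eta)^2L}\|P_Lf\| .
\]

Take the elements $f_\xi=|Q|^{-1/2}e^{\ii\xi\cdot u}$ of the Fourier basis of
$L^2(Q)$ with $h(\xi)\le L$. As $L\to\infty$, their number is
$J=(1+o(1))\gamma_p|Q|L^p$. The Fourier transform of $f_\xi$ is the translate by
$\xi$ of a fixed $L^2$ function, so $\|(I-P_L)f_\xi\|=o(1)$ uniformly in these
$\xi$. The compression of $I-P_L$ to their span is therefore positive
semidefinite with trace $o(J)$. Consequently $\|P_Lf\|\ge\|f\|/2$ on a subspace
of dimension $(1-o(1))J$, and $\cX$ has that many singular values of size at
least $\frac c2e^{-(1+\eta)^2L}$. Choose $L$ so that this threshold equals
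$2\sqrt r\,\eps\|\cX\|_{HS}$. For small $\eps$, at least
\[
 J_\eps:=(1-\delta)\gamma_p\log^p(1/\eps)\prod_j\log\kappa_j
\]
singular values reach the threshold.

Next, divide each of $Q$ and $[-R,R]^p$ into $n$ congruent small boxes, with
centers $u_a$ and $v_b$ respectively. Let $w^2$ be the product of the two cell
volumes, and put $(X_1)_{ab}:=wG(u_a+v_b)$. The nonzero singular values of $X_1$
are those of the piecewise constant kernel with values $G(u_a+v_b)$. This kernel
is arbitrarily close to $G(u+v)$ in $L^2(Q\times\RR^p)$ when $R$ is large and the
grids are fine. We can thus arrange that $X_1$ has at least $J_\eps$ singular
values larger than $\sqrt r\,\eps\|X_1\|_F$. Then $X:=I_r\otimes X_1$ has
$\rank_\eps(X)\ge rJ_\eps$.

It remains to find the equation. Let $x_a:=(1,e^{u_a})$ and $y_b:=(1,e^{v_b})$,
with coordinates numbered $0,\dots,p$. The matrix with entries
$(x_a\cdot y_b)(X_1)_{ab}$ has rank one. Put $S:=I+t\mathbf 1\mathbf 1^T$,
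$x_a':=S^{-1}x_a$ and $y_b':=Sy_b$, so that $x_a'\cdot y_b'=x_a\cdot y_b$. For a
small $t>0$, depending only on $Q$ and the $\kappa_j$, we have $x'_{a,0}>0$ and
$x'_{a,j}/x'_{a,0}\in[1,\kappa_j]$. The ratio of any two coordinates of $y_b'$ is
at most $1+1/t$. Hence $X_1$ solves \eqref{eq:multi} with
\[
 A_j:=\diag_a(x'_{a,j}/x'_{a,0}),\qquad B_j:=\diag_b(y'_{b,j}/y'_{b,1}),
\]
and a right-hand side of rank one. Here $B_1=I$, so the equation has the form
\eqref{eq:Sylv}, and we may take $\tau=(1+1/t)^2$, which is independent of
$\eps$. The direct sum of $r$ copies of this equation has the solution $X$.
\end{proof}

\subsection{Generalized Lyapunov equations built from shifts}

The next three examples correspond to the three bounds in
Theorem~\ref{thm:Neumann}.

\begin{thm}[Lower bounds, convergent splitting]\label{thm:lower}
Let $m,r,\ell\ge1$, $\kappa>1$ and $0<\beta<1$. Each of the following statements
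holds for some equation \eqref{eq:Sylv} in which $A=B$ is diagonal with spectrum
in $[1,\kappa]$, $M_i=N_i$, $C_1=C_2$, and $\|\cK\|\le\beta$ in the norm induced
by $\|\cdot\|_F$:
\begin{enumerate}
\item[(i)] $\rank_\eps(X)\ge\frac34r\,(m\log\kappa/10)^\ell$ for
$\eps\le\frac25(1-\beta)\beta^\ell$;
\item[(ii)] $s=0$ and $\rank_\eps(X)\ge\frac2{25}r\,m^\ell\log\kappa$ for
$\eps\le\frac25(1-\beta)\beta^\ell$;
\item[(iii)] $\bar s=0$ and
$\rank_\eps(X)\ge\frac34r\,\ell\binom{\ell+m}m\log\kappa$ for
$\eps\le\frac14(\beta e^{-\pi^2}/m)^\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
We use two consequences of the Eckart--Young theorem.
\begin{enumerate}
\item[(a)] If a submatrix $Z\ne0$ of $X$ has $\|Z\|_F\ge2\eps\|X\|_F$, then
$\rank_\eps(X)\ge\frac34\|Z\|_F^2/\|Z\|_2^2$. Indeed, an approximation of rank $R$
has squared error at least $\|Z\|_F^2-R\|Z\|_2^2$.
\item[(b)] If $\cond(X)\le1/(2\eps)$, then $\rank_\eps(X)\ge\frac34n$. Indeed, the
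squared error is at least $(n-R)\sigma_{\min}(X)^2$, while
$\eps^2\|X\|_F^2\le n\sigma_{\min}(X)^2/4$.
\end{enumerate}
Taking a direct sum of $r$ copies of an equation preserves $\|\cK\|$ and
multiplies both lower bounds by $r$. So we may assume $r=1$.

For $\Delta>0$, let $d:=1+\lfloor\log\kappa/\Delta\rfloor$,
$D:=\diag(1,e^\Delta,\dots,e^{(d-1)\Delta})$ and $g:=(2D)^{1/2}\mathbf 1$. The
solution of $DH+HD=gg^T$ is the Toeplitz matrix $H_{ab}=\sech(\Delta(a-b)/2)$.

In (i) and (ii) we take $\Delta=6$, so $d\ge\log\kappa/6$. The off-diagonal row
sums of $H$ are then at most $4/(e^3-1)<1/4$. Hence, for all $j\ge1$,
\begin{equation}\label{eq:H}
 \|H^{\circ j}\|_2\le\tfrac54,\qquad
 \sqrt d\le\|H^{\circ j}\|_F\le\tfrac54\sqrt d .
\end{equation}

(i) Let $E_j:=(\RR^m\otimes\RR^d)^{\otimes j}$, $E':=\bigoplus_{j<\ell}E_j$ and
\[
 E:=\bigoplus_{j\le\ell}E_j=E_0\oplus(E'\otimes\RR^m\otimes\RR^d).
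\]
On $E$, define $A:=1\oplus(I\otimes I\otimes D)$ and
$N_ix:=c\,x'\otimes e_i\otimes g$. Here $x'$ is the component of $x$ in $E'$, and
$c^2:=\beta/\|I_m\otimes H\|_F$. Let $F:=(I_m\otimes H)/\|I_m\otimes H\|_F$. Then
$\cK(Y)=0\oplus(\beta\,Y'\otimes F)$, where $Y'$ is the compression of $Y$ to
$E'$. Thus $\|\cK\|=\beta$. For $C_1=\sqrt2\in E_0=\RR$, the Neumann series gives
\[
 X=\bigoplus_{j=0}^\ell(-\beta)^jF^{\otimes j},\qquad \|X\|_F\le\frac1{1-\beta}.
\]
The last block $Z$ has $\|Z\|_F=\beta^\ell$. By \eqref{eq:H},
$\|Z\|_F^2/\|Z\|_2^2\ge(16md/25)^\ell\ge(m\log\kappa/10)^\ell$. Now apply (a).

In the remaining two cases we take
\[
 A:=D\otimes I,\qquad N_i:=(2D)^{1/2}\otimes S_i,\qquad C_1:=g\otimes v,
\]
with $S_i$ and $v$ specified below. Then $[A,N_i]=0$. Put
$\Sigma(Z):=\sum_iS_iZS_i^T$. The operator $\cK$ sends the block $Y_{ab}$ of $Y$
to $H_{ab}\Sigma(Y_{ab})$. Hence $\|\cK\|\le\|\Sigma\|$ and
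\[
 X=\sum_{j\ge0}(-1)^jH^{\circ(j+1)}\otimes\Sigma^j(vv^T).
\]

(ii) Take an orthonormal basis indexed by the words of length at most $\ell$ in
$m$ letters, and let $v$ correspond to the empty word. Let $S_i$ append the
letter $i$ and multiply by $(\beta/\sqrt m)^{1/2}$; words of length $\ell$ are sent
to zero. Then $\|\Sigma\|=\beta$ and, up to a permutation,
\[
 X=\bigoplus_{j=0}^\ell(-\beta/\sqrt m)^jH^{\circ(j+1)}\otimes I_{m^j}.
\]
By \eqref{eq:H}, $\|X\|_F\le\frac54\sqrt d/(1-\beta)$. The last block $Z$ has
$\|Z\|_F\ge\beta^\ell\sqrt d$ and $\|Z\|_F^2/\|Z\|_2^2\ge\frac{16}{25}dm^\ell$.
Again (a) applies.

(iii) Take $\Delta=1/\ell$, so $d\ge\ell\log\kappa$. Take an orthonormal basis
indexed by the multi-indices $\nu=(\nu_1,\dots,\nu_m)$ with $|\nu|\le\ell$, and let
$v$ correspond to $\nu=0$. Let $S_i$ raise $\nu_i$ by one and multiply by
$(\beta/m)^{1/2}$; indices with $|\nu|=\ell$ are sent to zero. The $S_i$ commute,
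$\|\Sigma\|\le\sum_i\|S_i\|_2^2=\beta$, and, up to a permutation,
\[
 X=\bigoplus_{|\nu|\le\ell}\frac{|\nu|!}{\nu_1!\cdots\nu_m!}
 \Bigl(-\frac\beta m\Bigr)^{|\nu|}H^{\circ(|\nu|+1)} .
\]
The scalar factors have moduli in $[(\beta/m)^\ell,1]$. By Poisson summation, the
symbol of the Toeplitz matrix $H$ is
\[
 \sum_{a\in\ZZ}\sech\Bigl(\frac a{2\ell}\Bigr)e^{\ii a\theta}
 =2\pi\ell\sum_{b\in\ZZ}\sech\bigl(\pi\ell(\theta+2\pi b)\bigr).
\]
The right-hand side is at least $2\pi\ell e^{-\pi^2\ell}$, and the left-hand side
is at most $1+2\pi\ell\le4\pi\ell$. The eigenvalues of $H$ lie between these two
bounds. Since $H$ is positive definite with unit diagonal, the Schur product
theorem shows that the same holds for every $H^{\circ j}$, $j\ge1$. Therefore
$\cond(X)\le2(me^{\pi^2}/\beta)^\ell\le1/(2\eps)$, and (b) applies with
$n=d\binom{\ell+m}m$.
\end{proof}

The bound in (i) is informative when $m\log\kappa>10$. For any $\kappa>1$, the same
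construction with $\Delta=\log\kappa$ has $\|H\|_F>\|H\|_2$, and so still forces the
rank to grow like a positive power of $1/\eps$. Even for $m=1$, a convergent
Neumann series alone does not give a polylogarithmic bound.

\begin{corollary}\label{cor:three}
Fix $m,r\ge1$, $\kappa\ge2$, $0<\beta<1$ and $s_0\ge0$. Let $R(\eps)$ be the largest
value of $\rank_\eps(X)$ over all $n$ and all equations \eqref{eq:Sylv} in which
$A,B$ are symmetric with spectra in $[1,\kappa]$ and $\|\cK\|\le\beta$ in the norm
induced by $\|\cdot\|_F$.
\begin{enumerate}
\item[(i)] As $\eps\to0$, every limit point of $\log R(\eps)/\log(1/\eps)$ lies
between
\[
 \frac{\log(m\log\kappa/10)}{\log(1/\beta)}\quad\text{and}\quad
 \frac{\log(K_\beta\,m\log\kappa)}{\log(1/\beta)},
\]
where $K_\beta$ depends only on $\beta$.
\item[(ii)] Under the restriction $s\le s_0$, this quotient tends to
$\log m/\log(1/\beta)$.
\item[(iii)] Under the restriction $\bar s\le s_0$, we have for $\eps\le\eps_0$
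\[
 c\,r\log\kappa\,\log^{m+1}(1/\eps)\le R(\eps)
 \le K(r+s_0)\log\kappa\,\log^{m+1}(1/\eps),
\]
where $c,K,\eps_0>0$ depend only on $m$ and $\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds, use Theorem~\ref{thm:Neumann} with $\mu=1$, with
$k=O_\beta(\log\kappa)$ from \eqref{eq:k}, and with the least $\ell$ such that
$4\beta^{\ell+1}\le\eps$. For the lower bounds, use Theorem~\ref{thm:lower} with the
largest admissible $\ell$.
\end{proof}

\section{Conclusions and outlook}\label{sec:conc}

Low-rank commutation was used in \cite{JMPR} to select starting blocks for a
Krylov method. The results above show that it also controls the rank of the
solution. When the left coefficients commute pairwise up to bounded rank, the
worst-case rank has order $\log^{m+1}(1/\eps)$, both for positive definite
coefficients and for convergent splittings. In the positive definite case we have
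also found the optimal leading constant for large condition numbers. Without any
commutation, a contractive splitting guarantees only algebraic decay, and the
exponent of $1/\eps$ in the rank grows like $\log\log\kappa$.

Several questions remain. The examples for the commuting cases have vanishing
commutators, so they do not determine the best dependence on $s$ or $\bar s$. For
$m\ge2$ there is a gap of a factor $\ell$ between part (ii) of
Theorem~\ref{thm:Neumann} and part (ii) of Theorem~\ref{thm:lower}. The exact
constant for fixed $\kappa_j$ is not determined either. Finally, the space $\cV$
in the proof of Theorem~\ref{thm:main} is built from imaginary matrix powers. It
would be useful to know whether a space generated by shifted linear solves can
attain the constant $\gamma_p$ for $p\ge2$.

\end{document}
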